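# On the Fat-Shattering Dimension of Smoothed Periodic Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sinusoid of unrestricted frequency has infinite fat-shattering dimension, so composition bounds give no information about networks that contain one. We study networks of fixed size and input dimension, with bounded output and arbitrary real weights, built from finitely many real-analytic periodic activations together with arithmetic and threshold gates. This includes deep sine–ReLU networks. We prove that, for a uniformly distributed input, their output distributions have polynomial covering numbers in the Wasserstein distance. Consequently, after Gaussian smoothing of the input at scale ρ, their γ-fat-shattering dimension on the unit cube is O(log(1/(ργ))). For sine networks the dependence on ρ is optimal. The implied constant is not explicit, and we show that it must grow at least exponentially with the size. For infinitely differentiable periodic activations the bound can fail.**

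## I. Introduction

The capacity of a neural network is usually estimated from the capacities of its gates. For real-valued classes the relevant parameter is the fat-shattering dimension [1], and Asor, Duan and Kontorovich [2] examined how it behaves under sums and continuous connectives. They also showed that

$$\operatorname{fat}_\gamma(\{x\mapsto \sin(\alpha x):\alpha\in\mathbb R\})=\infty,\qquad 0<\gamma<1, \tag{1}$$

even on a bounded interval. Their finite bounds for trigonometric series accordingly restrict the frequencies. They suggested networks with continuous output as a further application of composition bounds, but (1) blocks this route as soon as one gate is periodic and the weights are unrestricted.

The shattering in (1) reads the input to arbitrarily high precision. It is natural to ask how much capacity survives when the input is known only to precision $\rho$. For a bounded function $f$ on $\mathbb R^d$ and a standard Gaussian vector $Z$, put

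$$f_\rho(x)=\mathbb E f(x+\rho Z),\qquad x\in[0,1]^d. \tag{2}$$

Smoothed bounded functions can shatter of order $\rho^{-d}$ points. So can smoothed networks of *fixed size* with suitable periodic activations (Remark 6). Thus neither smoothing nor a small number of parameters is enough in itself.

We show that real-analytic periodic activations behave very differently. For networks of fixed size built from such activations, arithmetic and thresholds, with outputs in $[-1,1]$ and no restriction on the weights,

$$\operatorname{fat}_\gamma(\{f_\rho\})\le C\log\frac1{\rho\gamma}. \tag{3}$$

Here $C$ depends only on the size, the input dimension and the activations. No noise is added inside the network.

The bound (3) comes from a statement that involves no noise: the distributions of $f(U)$, with $U$ uniform on the cube, form a set of finite box-counting dimension in the Wasserstein metric. The reason is structural. At resolution $\delta$, oscillations faster than every fixed power of $1/\delta$ act only as a bounded number of independent uniform random inputs. What remains is a network whose activations have polynomially bounded arguments.

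Section IV states this covering theorem, derives (3) and its statistical consequences, and gives lower bounds. Section V proves the structural result, and Section VI deduces the covering theorem.

## II. Related work

Weight-independent VC bounds are known for Pfaffian networks [11] and, more generally, for networks definable in an o-minimal structure [12], [13]. These results cover the sine only on a bounded range of arguments. Fathollah Pour and Ashtiani [8] showed that adding Gaussian noise between composed classes controls their covering numbers, and applied this to sigmoid networks with unbounded weights. Their constituent classes have bounded capacity, whereas ours do not. The operation (2) is also the basis of randomized smoothing [5].

Sine networks are used in practice [18], and their expressive power is known to be exceptional. Sine–ReLU networks approximate Lipschitz functions at nearly exponential rates [22]. Fixed-size networks with activations $\sin$ and $\arcsin$ are dense in the continuous functions on a cube [20]. Fixed-size sine networks with two hidden layers approximate arbitrary data on any finite subset of an interval [21]. Yarotsky [21] also described the uniform limits of several shallow families. Our problem concerns the averages of networks that may be far from every slowly varying function. We know of no published weight-independent entropy bound for these averages beyond what holds for arbitrary bounded functions.

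Several ideas in the proof have earlier sources. Separating equidistributed phases from a slowly varying remainder follows the factorization method of Green and Tao [9], in the ultralimit style of [19]. Our scale of magnitudes is that of Robinson's asymptotic numbers [14]. Integrals with a single layer of oscillatory phases are studied in [4]. The passage from valency to growth estimates is classical [3], [16]. For sums of sinusoids, the doubling estimate used in Lemma 11 follows from Turán's lemma; see [15]. The additional difficulty here is that the phases are themselves rapidly oscillating networks.

## III. Definitions

A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are levels $r_1,\dots,r_m$ such that every $y\in\{-1,1\}^m$ has some $f\in\mathcal F$ with $y_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $m$ is $\operatorname{fat}_\gamma(\mathcal F)$.

Fix a finite set $\mathcal S$ of real-analytic $2\pi$-periodic functions. Other periods are handled by rescaling. A *network of size $n$* on $\mathbb R^d$ is a list of $n$ functions, called gates, each of which is one of the following:

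- an affine combination of the coordinates and earlier gates, with arbitrary real weights;
- a product of two earlier gates;
- an *activation gate* $\sigma(g)$, where $\sigma\in\mathcal S$ and the *argument* $g$ is an earlier gate;
- a *threshold gate* $\mathbb 1_{\{g>0\}}$, where $g$ is an earlier gate.

The network *computes* each of its gates. Any fixed piecewise polynomial activation, such as ReLU, costs a bounded number of gates. Apart from the weights, there are finitely many architectures of each size.

Let $\mathcal N$ be the class of functions $\mathbb R^d\to[-1,1]$ computed by networks of size at most $n$, and put $\mathcal N_\rho=\{f_\rho:f\in\mathcal N\}$. Let $U$ be uniform on $[0,1]^d$. Let $\mathcal L$ be the set of laws of $f(U)$, where $f:[0,1]^d\to[-1,1]^k$ and each coordinate of $f$ is computed by a network of size at most $n$. The Wasserstein distance is

$$W_1(P,Q)=\inf \mathbb E|X-Y|=\sup_h\Big|\int h\,dP-\int h\,dQ\Big|,$$

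where $(X,Y)$ ranges over couplings of $P$ and $Q$, and $h$ over 1-Lipschitz functions.

We write $\|\cdot\|$ for the supremum norm and $|E|$ for Lebesgue measure. Logarithms are natural. Constants $C$ may change from line to line and may depend on $\mathcal S$, sizes and dimensions, but never on weights.

We use two standard results. Call a family of subsets of Euclidean space, indexed by real parameters, *definable* if it is given by one first-order formula involving arithmetic, order, and real-analytic functions restricted to compact boxes.

**(A)** The sets in a definable family have uniformly boundedly many connected components [6], [7]. The family has finite VC-dimension [13], so by Sauer's lemma it has at most $m^C$ traces on any set of $m\ge2$ points.

**(B)** If $h(z)=\sum a_jz^j$ is holomorphic in the unit disc and takes each value at most $p$ times, then $|h(z)|\le C_p(1-|z|)^{-2p}\max_{j\le p}|a_j|$. This is Cartwright's theorem [3], [10].

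## IV. Smoothed networks

Our main result is proved in Sections V and VI.

**Theorem 1.** *There is $C=C(\mathcal S,n,d,k)$ with the following property. For every $0<\delta\le1/2$, some subset of $\mathcal L$ with at most $\delta^{-C}$ elements comes within $W_1$-distance $\delta$ of every law in $\mathcal L$.*

**Theorem 2.** *There is $C=C(\mathcal S,n,d)$ such that, for $0<\rho,\gamma\le1/2$,*

$$\operatorname{fat}_\gamma(\mathcal N_\rho)\le C\log\frac1{\rho\gamma}.$$

*Moreover, there is $\mathcal G\subset\mathcal N$ with at most $(\rho\gamma)^{-C}$ elements such that every $f\in\mathcal N$ has some $g\in\mathcal G$ satisfying*

$$|\mathbb E h(f(x+\rho Z))-\mathbb E h(g(x+\rho Z))|\le\gamma/2 \tag{4}$$

*for all $x\in[0,1]^d$ and all 1-Lipschitz $h:[-1,1]\to[-1,1]$.*

*Proof:* Put $R=1+\sqrt{8d/\gamma}$. By Chebyshev's inequality, $x+\rho Z$ leaves $[-R,R]^d$ with probability at most $\gamma/8$. Let $V$ be uniform on $[-1,1]^d$, and let $\varphi_\rho$ be the density of $\rho Z$. Up to an error of $\gamma/8$, the first expectation in (4) is the integral of

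$$(v,s)\mapsto(2R)^d\varphi_\rho(Rv-x)h(s)$$

against the law of $(V,f(RV))$. This integrand has Lipschitz constant at most some $H=(\rho\gamma)^{-C}$, uniformly in $x$ and $h$. Theorem 1, applied to these laws with $k=d+1$ and $\delta=\gamma/(8H)$, divides them into $(\rho\gamma)^{-C}$ groups of diameter at most $\gamma/(4H)$. Choosing one network from each group gives (4).

Now take $h(s)=s$. Two smoothed functions realizing different labelings of a $\gamma$-shattered set differ by at least $2\gamma$ somewhere, so they cannot correspond to the same $g$. The dimension is therefore at most the binary logarithm of the cardinality of $\mathcal G$. ■

These covers do not depend on the data distribution, which yields proper agnostic learning. Let $\lambda(v,y)\in[0,1]$ be a loss that is 1-Lipschitz in $v$. The *risk* of $f$ is $\mathbb E\lambda(f(X),Y)$.

**Corollary 3.** *Let $0<\varepsilon,\beta\le1/2$. Assume one of the following, with its parameters known to the learner.*

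*(a) $X=X_0+\rho Z$, where $0<\rho\le1/2$, the pair $(X_0,Y)$ is arbitrary with $X_0\in[0,1]^d$, and $Z$ is independent of it. Put $\kappa=\log(1/(\rho\varepsilon))$.*

*(b) $X$ has a density $p$ on $[0,1]^d$, and $\Psi(x,v)=p(x)\mathbb E[\lambda(v,Y)\mid X=x]$ is Hölder with exponent $\alpha\in(0,1]$ and constant $H\ge1$. Put $\kappa=\alpha^{-1}\log(H/\varepsilon)$.*

*Then $C\varepsilon^{-2}(\kappa+\log(1/\beta))$ independent copies of $(X,Y)$ suffice to select, with probability at least $1-\beta$, a member of $\mathcal N$ whose risk is within $\varepsilon$ of the infimum over $\mathcal N$.*

*Proof:* In both cases a fixed set of at most $e^{C\kappa}$ networks approximates the risk of every network to within $\varepsilon/2$. For (a), condition on $(X_0,Y)$ and use (4). For (b), the risk equals $\mathbb E\Psi(U,f(U))$. By Jensen's inequality it changes by at most $H\delta^\alpha$ when the law of $(U,f(U))$ moves by $\delta$ in $W_1$, so Theorem 1 applies. Minimize the empirical risk over this finite set, and use Hoeffding's inequality with a union bound. ■

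A general law on $[-1,1]^k$, $k\ge3$, cannot be estimated in $W_1$ from $m$ samples at a rate better than $m^{-1/k}$ [17]. For laws generated by our networks, the rate is almost parametric.

**Corollary 4.** *There is an estimator $\widehat P$, based on $m\ge2$ independent samples from $P$, such that*

$$\sup_{P\in\mathcal L}\mathbb E\,W_1(\widehat P,P)\le C\sqrt{(\log m)/m}.$$

*Proof:* We use Yatracos's minimum-distance method [23]. Take a $1/m$-cover $P_1,\dots,P_N$ with $N\le m^C$. For each pair in the cover, choose a 1-Lipschitz function that vanishes at the origin and attains their $W_1$-distance. Let $\Delta(P',P'')$ be the largest difference between the integrals of one of these functions under $P'$ and $P''$.

Let $\widehat P$ be an element of the cover nearest in $\Delta$ to the empirical law $\bar P$. If $W_1(P_i,P)\le1/m$, then

$$W_1(\widehat P,P_i)=\Delta(\widehat P,P_i)\le2\Delta(P_i,\bar P)\le2/m+2\Delta(P,\bar P).$$

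Hoeffding's inequality gives $\mathbb E\Delta(P,\bar P)\le C\sqrt{(\log m)/m}$. ■

The logarithm in Theorem 2 is necessary. Its coefficient does not obey an additive rule, since three more gates can double the lower bound.

**Theorem 5.** *Suppose that $\sin\in\mathcal S$, $L\ge1$ is an integer, $n\ge3L+4$ and $0<\rho\le2^{-20L}$. Then*

$$\operatorname{fat}_{1/2}(\mathcal N_\rho)\ge\frac{2^L}{60}\log\frac1\rho.$$

*Proof:* We use only one input coordinate. Put $D=2^L$ and $N=\lfloor\rho^{-1/4}\rfloor$, so that $N\ge\max(32,D^5,\rho^{-1/5})$. Define $a_1=D$ and $a_{j+1}=\lceil(1+8/D)a_j\rceil$. Since $a_{j+1}\le(1+9/D)a_j$, the number of indices with $a_j\le N$ is at least

$$\frac D9\log\frac ND\ge\frac D{60}\log\frac1\rho.$$

We shatter the corresponding points $x_j=a_j/N$.

The numbers $b_j=a_j^D$ satisfy $b_{j+1}\ge9b_j$. Given labels $y_j$, we can therefore choose nested intervals in $[0,2\pi]$, of lengths $\pi/(4b_j)$, on which $wb_j$ is within $\pi/8$ of $y_j\pi/2$ modulo $2\pi$. Take $w$ in their intersection, and set

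$$u_0=2\pi Nx,\qquad u_{i+1}=u_i-\sin u_i,\qquad f(x)=\sin\big(w(u_L/2\pi)^D\big).$$

With repeated squaring this uses $3L+4$ gates.

Let $x=x_j+\rho Z$. With probability at least $0.99$ we have $|Z|\le3$, and then $|u_0-2\pi a_j|\le N^{-2}$. The inequality $|t-\sin t|\le|t|^3$ gives $|u_L-2\pi a_j|\le N^{-2\cdot3^L}\le N^{-3D}$. Hence

$$|(u_L/2\pi)^D-b_j|\le DN^{-D}\le0.01.$$

On this event $y_jf(x)\ge\cos(\pi/8+0.02\pi)>0.89$. It follows that $y_jf_\rho(x_j)>1/2$. ■

**Remark 6.** Analyticity cannot be weakened to infinite differentiability. The following example adapts a construction from [20]. Let $\tau$ be infinitely differentiable and $2\pi$-periodic, with $\tau(t)=t$ for $|t|\le1$. Put $N=\lfloor c_d/\rho\rfloor$, with $c_d>0$ small, and let $x=a/N+\rho Z$ for $a\in\{1,\dots,N\}^d$.

With probability at least $0.99$, we have $2\pi Nx_i-\tau(2\pi Nx_i)=2\pi a_i$ for every $i$. A network then recovers the integer $j=\sum_i a_iN^{i-1}$ exactly. The numbers $\sin j$, $j\ge1$, are rationally independent because $e^{\mathrm i}$ is transcendental. By Kronecker's theorem, $\sin(w\sin j)$ approximates any labeling of the grid for a suitable $w$. Thus smoothed networks of size $O(d)$ with activations $\tau$ and $\sin$ shatter $N^d$ points at scale $1/2$.

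## V. Oscillation and equidistribution

In this section networks have no threshold gates. Let $\mathcal A_n$ denote the functions computed by such networks of size at most $n$, where we now allow all derivatives of order at most $n$ of members of $\mathcal S$ as activations. This class is invariant under affine substitutions.

Put $X_r=[0,1]^d\times[0,2\pi]^r$, with uniform probability measure $\mu$. For $M\ge1$, a network is *$M$-slow* on a box if the argument of every activation gate is $M$-Lipschitz there. We apply the same term to the functions it computes. The weights may still be arbitrarily large.

### A. Slow networks

**Lemma 7.** *Let $f\in\mathcal A_n$ be nonzero and $M$-slow on $X_r$. Then*

$$\|\nabla f\|\le CM\|f\|, \tag{5}$$

*where $C$ is independent of $M$. There is also a constant $C_M$, which may depend on $M$, such that*

$$\mu\{|f|\le t\|f\|\}\le C_Mt^{1/C_M},\qquad t>0. \tag{6}$$

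*Proof:* First let the domain be $[0,1]$, and fix $M$ and the architecture. Choose $a>0$ so that all activations are holomorphic near the strip $|\operatorname{Im}z|\le a$. Let $g_1,g_2,\dots$ be the arguments of the activation gates, in order. We show by induction on $j$ that, on some open complex rectangle $\Omega\supset[0,1]$ independent of the weights, $g_1,\dots,g_j$ are holomorphic and satisfy

$$|\operatorname{Im}g_i|\le a,\qquad|\operatorname{Re}g_i-g_i(0)|\le M+a.$$

Assume this for $j$. Let $h\ne0$ differ by a constant from a gate that uses only the first $j$ activation gates. Subtract a suitable multiple of $2\pi$ from each $g_i$, and regard these multiples as further real parameters. All activations are then evaluated on one fixed compact rectangle. The fibres $\{z\in\Omega:h(z)=c\}$ therefore belong to a definable family. By (A), a nonconstant $h$ takes each value at no more than $p$ points, with $p$ independent of the weights. Perturbing the value shows that the same bound holds with multiplicities.

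Transfer $h$ to the unit disc by a conformal map, and normalize it so that $\max_{i\le p}|a_i|=1$. By (B), the resulting family is locally bounded. None of its limits vanishes identically, so none vanishes identically on the image of $[0,1]$. Consequently, the functions $h/\|h\|_{[0,1]}$ are locally uniformly bounded on $\Omega$.

Apply this to $h=g_{j+1}-g_{j+1}(0)$, whose norm is at most $M$. Cauchy's estimate bounds $g_{j+1}'$ near $[0,1]$, and shrinking $\Omega$ completes the induction.

In particular, the functions $f/\|f\|$ form a normal family near $[0,1]$ with no zero limit, so their derivatives are bounded on $[0,1]$. By Hurwitz's theorem and compactness, each is a monic polynomial of degree at most $p$ times a function bounded away from zero on $[0,1]$, uniformly over the family. For $t<1$, such a polynomial has modulus at most $t$ on a set of measure at most $2pt^{1/p}$. This proves (6) on $[0,1]$.

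For (5), apply the derivative bound with $M=1$ to rescaled axis-parallel segments of length $1/M$. For (6) on $X_r$, apply the one-dimensional estimate to each segment from a maximum point of $|f|$ to the boundary. Integration in polar coordinates loses at most a factor $d+r$. ■

We need (6) with an exponent independent of $M$. To obtain it, we prove a normal form at a general scale and apply it twice: first at a constant scale, to improve (6), and then at scale $1/\delta$.

### B. Frames

Fix a nonprincipal ultrafilter on $\mathbb N$ and a sequence $\Lambda=\Lambda_\nu\ge2$. In this subsection numbers and functions are sequences indexed by $\nu$. A statement holds if it holds on a set of indices belonging to the ultrafilter. Constants $C$, dimensions and network sizes do not depend on $\nu$. A choice among a fixed finite number of alternatives may also be taken independent of $\nu$.

Write $a\preceq b$ if $|a|\le\Lambda^C|b|$ for some $C$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. By the ultrafilter property, $a\prec b$ means that $\Lambda^C|a|<|b|$ for every $C$. Call $a$ *moderate* if $a\preceq1$ and *negligible* if $a\prec1$. To show that a sum of moderately many terms is negligible, it suffices to consider its largest term for each $\nu$.

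The *tame* functions of $(x,y)\in X_r$ form the smallest family that contains all constants and $x_1,\dots,x_d$, is closed under sums and products, and contains

$$\sigma(\ell\cdot y+B)$$

whenever $B$ is tame, $\|B\|$ and $\ell\in\mathbb Z^r$ are moderate, and $\sigma$ is a derivative of fixed order (possibly zero) of a member of $\mathcal S$.

Tame functions are periodic in $y$, which we regard as a point of the torus. They are closed under partial differentiation, under setting coordinates of $y$ to zero, and under $y\mapsto qy$ for a moderate integer $q$. By induction using (5), every tame $\Phi$ is computed by an $M$-slow network of bounded size, with $M$ and all activation arguments moderate. Thus

$$\|\nabla\Phi\|\preceq\|\Phi\|. \tag{7}$$

Call $\Lambda$ *admissible* if every nonzero tame $\Phi$ has a constant $C$ such that

$$\mu\{|\Phi|\le t\|\Phi\|\}\le\Lambda^Ct^{1/C},\qquad t>0. \tag{8}$$

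By (6), the constant sequence $\Lambda=2$ is admissible. We assume that $\Lambda$ is admissible for the rest of this subsection.

A map $\theta:[0,1]^d\to\mathbb R^r$ is *equidistributed* if

$$\int\psi(x,\theta(x))\,dx-\int\psi\,d\mu$$

is negligible whenever $\psi$ is periodic in $y$ and has moderate norm and Lipschitz constant. In that case, if $\Phi\neq0$ is tame and $g=\Phi(x,\theta)$, then

$$\|g\|\le\|\Phi\|\le2\|g\|, \tag{9}$$

and for every $C$ there is a moderate $K$ with

$$\big|\{x:|g(x)|\le\|\Phi\|/K\}\big|\le\Lambda^{-C}. \tag{10}$$

For (9), test against $(|\Phi|/\|\Phi\|-1/2)_+$, whose integral is not negligible by (7). For (10), test against $(2-K|\Phi|/\|\Phi\|)_+$ and use (8).

The *speed* of a smooth function $g$ on $[0,1]^d$ is $s(g)=\max_i\|\partial_ig\|$. A *frame* is a tuple $\theta$ of functions on $[0,1]^d$, divided into blocks $\theta^1,\dots,\theta^T$, together with numbers

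$$1=\omega_0\prec\omega_1\prec\dots\prec\omega_T,$$

subject to two conditions:

**(F1)** Each member of $\theta^j$ is a tame function of $(x,\theta^1,\dots,\theta^{j-1})$.

**(F2)** $s(\ell\cdot\theta^j)\asymp\omega_j$ for every nonzero moderate integer vector $\ell$.

A function has *level at most $j$* if it is a tame function of $(x,\theta^1,\dots,\theta^j)$. By (F1), the chain rule and induction, differentiation preserves this property.

**Lemma 8.** *Every frame is equidistributed. If $g$ has level at most $j$, then*

$$s(g)\preceq\omega_j\|g\|. \tag{11}$$

*Proof:* Suppose that the first $j$ blocks are equidistributed, as is trivially true for $j=0$. Then (11) follows at level $j$ from (7), (9) and the chain rule.

We now add block $j+1$. For any $C$, a test function is within $\Lambda^{-C}$ of a Fejér mean in $y$ of moderate degree. It therefore suffices to show that

$$\int a(x)e^{\mathrm iG(x)}\,dx,\qquad G=\ell\cdot(\theta^1,\dots,\theta^{j+1}),$$

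is negligible when $a$ has moderate norm and Lipschitz constant, and $\ell$ is moderate and nonzero on block $j+1$.

The function $G$ has level at most $j$ by (F1), and speed comparable to $\omega=\omega_{j+1}$ by (F2). Choose $v=\partial_iG$ with $\|v\|\asymp\omega$. By (11), $\|\partial_iv\|\preceq\omega_j\omega$. Given $C$, (10) provides a moderate $K$ such that $|v|\ge\omega/K$ outside a set of measure $\Lambda^{-C}$. Put $b=\omega/(K\Lambda^C)$ and split the integral using

$$1=\frac{b^2}{v^2+b^2}+\frac{v^2}{v^2+b^2}.$$

The first part has modulus at most $2\Lambda^{-C}\|a\|$. In the second part, integrate $ve^{\mathrm iG}$ by parts in $x_i$. The factor $v/(v^2+b^2)$ is bounded by $1/b$, and its derivative by $|\partial_iv|/b^2$. Hence the second part is $\preceq\omega_j/\omega$, which is negligible. Since $C$ was arbitrary, the whole integral is negligible. ■

The next lemma is the main step. It says that a large dependence on a block of phases cannot be cancelled by slower variables. The function $t-\tau(t)$ in Remark 6 achieves exactly such a cancellation on part of each period.

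**Lemma 9.** *Let $g=\Gamma(x,\theta^1,\dots,\theta^j)$, with $\Gamma$ tame. Let $\Gamma_0$ be obtained by setting the variables of block $j$ to zero, or by setting $x=0$ if $j=0$. If $\|\Gamma-\Gamma_0\|\succ1$, then $s(g)\succ\omega_j$.*

*Proof:* For $j=0$ this is the mean value theorem, so let $j\ge1$. Put $c=\|\Gamma-\Gamma_0\|$. Write $u$ for $x$ together with the variables of the earlier blocks, and let $\widehat\Gamma_\ell(u)$ be the Fourier coefficients of $\Gamma$ in the variables of block $j$.

For $\ell\ne0$ these are also the coefficients of $\Gamma-\Gamma_0$. By (7), their Lipschitz constants are $\preceq c$. For some $u_0$, the function $(\Gamma-\Gamma_0)(u_0,\cdot)$ has oscillation at least $c$. Approximating it within $c/4$ by a Fejér mean of moderate degree yields a moderate $\ell\ne0$ with $\widehat\Gamma_\ell(u_0)\succeq c$. Therefore $|\widehat\Gamma_\ell|\succeq c$ uniformly on a set $E$ of non-negligible measure.

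By (F2), there is $i$ with $\|\partial_i(\ell\cdot\theta^j)\|\asymp\omega_j$. For $m\le j$, write $\partial_i\theta^m=V^m(x,\theta)$, where the vector $V^m$ is tame and depends only on $u$. By (9), $\|V^m\|\preceq\omega_m$. We have $\partial_ig=\Phi(x,\theta)$, where

$$\Phi=\partial_{x_i}\Gamma+\sum_{m\le j}V^m\cdot\nabla_{y^m}\Gamma.$$

Taking Fourier coefficients in block $j$ gives

$$\widehat\Phi_\ell=\mathrm i(\ell\cdot V^j)\widehat\Gamma_\ell+\partial_{x_i}\widehat\Gamma_\ell+\sum_{m<j}V^m\cdot\nabla_{y^m}\widehat\Gamma_\ell.$$

All terms after the first are $\preceq\omega_{j-1}c$. The tame function $\ell\cdot V^j$ has norm $\asymp\omega_j$, so by (8) it is $\succeq\omega_j$ at some point of $E$. At that point the first term dominates. Thus $\|\Phi\|\succeq\omega_jc$, and (9) gives $s(g)\succeq\omega_jc\succ\omega_j$. ■

**Lemma 10.** *For any fixed finite collection of sequences in $\mathcal A_n$, there is a frame $\theta$ such that each of them equals a tame function of $(x,\theta)$ on $[0,1]^d$.*

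*Proof:* Start with the empty frame and process the gates in order. Affine and product gates require no change. Consider an activation gate $\sigma(g)$, where $g$ is already a tame function of $(x,\theta)$. We claim that there is a frame $\theta'$, obtained by inserting at most one function into $\theta$, such that

$$g=a\cdot\theta'+B(x,\theta)+c. \tag{12}$$

Here $a$ is a rational vector with moderate numerators and denominators, $B$ is tame with moderate norm, and $c$ is a constant function.

We prove the claim, by induction on $p\in\{1,\dots,T+1\}$, for all $g$ of level at most $p-1$ with $s(g)\prec\omega_p$. For $p=T+1$ the condition on the speed is omitted.

Begin at level $j=p-1$, with the notation of Lemma 9. If $\|\Gamma-\Gamma_0\|$ is moderate, move $\Gamma-\Gamma_0$ into $B$, replace $\Gamma$ by $\Gamma_0$, and decrease $j$. If this continues through $j=0$, only a constant remains and (12) holds. Otherwise the procedure stops at some $j$. By (11), the removed terms have speed $\preceq\omega_{p-1}$. By Lemma 9, we are reduced to a function $g$ of level at most $j$ with

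$$\omega_j\prec s(g)\prec\omega_p.$$

There are three cases.

1. If $s(g)$ is not comparable to any $\omega_m$, insert $g$ as a new block in the position determined by its speed. This position is after block $j$, so (F1) holds, and (F2) is immediate.
2. If $s(g)\asymp\omega_m$, then $j<m<p$. If adding $g$ to block $m$ preserves (F2), add it there.
3. Otherwise there are moderate integers $(q,\ell)\ne0$ such that $g'=qg+\ell\cdot\theta^m$ has speed $\prec\omega_m$. Condition (F2) forces $q\ne0$, and $g'$ has level at most $m-1$. Apply the induction hypothesis to $g'$ and solve for $g$.

This proves (12). Divide every member of $\theta'$ by a moderate common denominator of $a$. The result is again a frame, and all earlier representations remain tame. The coefficients in (12) are now moderate integers. Reducing $c$ modulo $2\pi$ exhibits $\sigma(g)$ as a tame function. ■

### C. Passing to every scale

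**Lemma 11.** *If $f\in\mathcal A_n$ is nonzero and $M$-slow on $X_r$, then*

$$\mu\{|f|\le t\|f\|\}\le CM^Ct^{1/C},\qquad t>0, \tag{13}$$

*with $C$ independent of $M$. In particular, every sequence $\Lambda\ge2$ is admissible.*

*Proof:* We first show that all univariate $f\in\mathcal A_n$ satisfy

$$\|f\|_{[0,1]}\le C\|f\|_{[0,1/2]}. \tag{14}$$

Otherwise there is a sequence with $\|f_\nu\|_{[0,1]}=1$ and $\|f_\nu\|_{[0,1/2]}\to0$. Apply Lemmas 10 and 8 with the admissible scale $\Lambda=2$. By (10), there is a constant $K$ such that $|\{x\in[0,1]:|f_\nu(x)|\le1/K\}|\le1/4$ for infinitely many $\nu$. This is a contradiction.

By affine invariance, (14) compares any interval with either of its halves. Now let $f$ be $M$-slow on $[0,1]$, and divide $[0,1]$ into $\lceil M\rceil$ equal intervals $J$. Iterating (14) gives $\|f\|_J\ge(2M)^{-C}\|f\|_{[0,1]}$. On each $J$ the rescaled network is 1-slow, so (6) applies with a constant independent of $M$. Summing over $J$ proves (13) in one dimension. Polar coordinates extend it to $X_r$, as in Lemma 7. ■

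## VI. Covering the output distributions

Put $T_\delta=\delta\mathbb Z\cap[-1,1]$. The *pattern* of a tuple $F=(f_1,\dots,f_m)$ at a point $x$ is the array

$$\big(\mathbb 1_{\{f_i(x)>t\}}\big)_{i\le m,\ t\in T_\delta}.$$

Let $\pi(F)$ be the law of the pattern at $U$. For a tuple $\Phi$ on $X_r$, divide $X_r$ into $L^{d+r}$ congruent cells, and let $\pi_L(\Phi)$ be the law of its pattern at the centre of a uniformly random cell.

**Lemma 12.** *There is $N=N(\mathcal S,n,d,m)$ with the following property. For every $0<\delta\le1/2$ and $F\in\mathcal A_n^m$, there are $r\le N$, $L\le\delta^{-N}$ and a tuple $\Phi\in\mathcal A_N^m$ on $X_r$, computed with all activation arguments bounded by $\delta^{-N}$, such that $\pi(F)$ and $\pi_L(\Phi)$ are within $\delta$ in total variation.*

*Proof:* If not, choose a counterexample $(\delta_\nu,F_\nu)$ for each $N=\nu$, and put $\Lambda=1/\delta_\nu$. This scale is admissible by Lemma 11. Lemmas 10 and 8 give $F=\Phi(x,\theta)$, with $\Phi$ tame and $\theta$ equidistributed. The networks computing $\Phi$ are $M$-slow for a moderate $M$.

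Call a cell *bad* if its closure contains a zero of some $\Phi_i-t$, with $t\in T_\delta$, that is not identically zero. By (5), on such a cell

$$|\Phi_i-t|\le CM\|\Phi_i-t\|/L.$$

By (13) and a union bound, the bad cells have total measure at most $C\delta^{-1}M^CL^{-1/C}$. Choose a moderate $L$ that makes this at most $\delta/2$. The pattern is constant on every other cell.

Sandwich the indicator of a cell between Lipschitz functions. Equidistribution then shows that the probability that $(U,\theta(U))$ lies in the cell differs negligibly from $L^{-d-r}$. There are moderately many cells, so the law of the cell containing $(U,\theta(U))$ is at negligible total variation distance from uniform.

It follows that $\pi(F)$ and $\pi_L(\Phi)$ are within $\delta$. Moreover, $r$ and the sizes of the networks are bounded, while $L$ and the activation arguments are bounded by a fixed power of $1/\delta$. This contradicts the choice of the counterexample for some large $\nu$. ■

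*Proof of Theorem 1:* We first count the laws $\pi_L(\Phi)$ in Lemma 12. Fix $r$, $L$ and the architecture of one coordinate $\Phi_i$.

To each weight vector associate a set of triples $(z,t,a)$, where $a\in\mathbb R^N$, as follows. Evaluate the network at $z$, subtracting $2\pi a_j$ from the argument of its $j$th activation gate. Include the triple if every shifted argument lies in $[0,2\pi]$ and the output exceeds $t$. These sets form a definable family that does not depend on $\delta$ or $L$.

For the networks in Lemma 12, $\Phi_i(z)>t$ holds exactly when the associated set contains $(z,t,a)$ for some integer vector $a$ with $|a_j|\le\delta^{-N}+1$. With $z$ a cell centre and $t\in T_\delta$, there are at most $\delta^{-C}$ such triples. By (A), the family has at most $\delta^{-C}$ traces on them. Multiplying over the $m$ coordinates and summing over $r$, $L$ and the architectures, we obtain at most $\delta^{-C}$ laws $\pi_L(\Phi)$.

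By Lemma 12, the tuples $F\in\mathcal A_n^m$ therefore split into at most $\delta^{-C}$ groups, within each of which the laws $\pi(F)$ differ by at most $2\delta$ in total variation.

Now let $f:[0,1]^d\to[-1,1]^k$ be computed by networks that may contain thresholds, and fix their architectures. In each network, replace the threshold gates by the constants $0$ and $1$ in all possible ways. Let $F$ list all gates of all the resulting networks. This is a tuple of at most $kn2^n$ members of $\mathcal A_n$.

Since $0\in T_\delta$, the pattern of $F$ at $x$ determines the true values of the threshold gates, one after another. It therefore identifies the entries of $F$ that equal the coordinates of $f(x)$, and determines each of these coordinates to within $\delta$.

If two maps with the same architectures have tuples in the same group, their inputs can be coupled so that the patterns agree with probability at least $1-2\delta$. Their output laws are then within

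$$\sqrt k\,\delta+2\sqrt k\cdot2\delta=5\sqrt k\,\delta$$

in $W_1$. Choose one law for each group and each choice of architectures, and rescale $\delta$. ■

## VII. Conclusion

For fixed-size networks with analytic periodic activations, arithmetic and thresholds, input noise of scale $\rho$ reduces a possibly infinite fat-shattering dimension to $O(\log(1/\rho))$ at every fixed margin, with no bound on the weights. The results concern sample complexity and do not provide efficient algorithms. Our compactness argument gives no explicit value for the constant in Theorem 2, while Theorem 5 shows that it is at least exponential in the size. It would be interesting to decide whether $2^{\operatorname{poly}(n)}$ suffices for the sine, and whether Theorem 1 survives the addition of sigmoid or exponential gates.
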